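\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Noise-Ratio Threshold for the Second-Order Reset Filter\\
in the Fully Observed Lorenz--63 System at Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kurisaki and Takeda apply a second-order expansion of the nonlinear filter to the Lorenz--63 model over long times by resetting it after every step. We ask whether the resulting filter can be less accurate than its first-order version, however small the noise is. We derive its continuous-time limit and let the system noise $\epsilon$, the observation noise $\sigma$ and the Gaussian initial spread tend to zero proportionally. Under full observation, the answer changes at
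$\epsilon/\sigma=\rho_c=\{(\sqrt{1201}-11)^2/16-64/9\}^{1/2}\approx5.28$.
Above $\rho_c$, the second-order estimate stays within $\sigma^{2-o(1)}$ of the conditional mean over every horizon polynomial in $1/\sigma$. Below $\rho_c$, for all but finitely many ratios and for initial means in the basin of the Lorenz attractor, its distance from the conditional mean reaches at least $\sigma^{1+o(1)}$ within polynomial time. The first-order estimate retains the bound $\sigma^{2-o(1)}$ at every ratio. All these statements hold with probability tending to one. The cause is a mode of the auxiliary tensor that grows while the signal lingers near the origin. For the same initial means and all but finitely many ratios, this mode also makes the tensor large when only $x$ or only $y$ is observed. One additional reset removes the instability in all these cases.
\end{abstract}

\section{Introduction}

A finite-dimensional filter for a chaotic system must work far beyond the predictability time of the signal. Its quality therefore depends on whether its internal variables remain under control over such times. For the extended Kalman filter, small-noise comparisons with the optimal filter go back to Picard \cite{Picard}. Long-time tracking of the signal has been established for the optimal filter of partially observed chaotic systems \cite{SS} and for the fully observed ensemble Kalman--Bucy filter \cite{dWRS}.

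Kurisaki \cite{K1,K2} computes corrections to the Kalman--Bucy approximation by closed recursions, with remainder estimates on fixed time intervals. Kurisaki and Takeda \cite{KT} work out the second-order recursion for Lorenz--63. To use it over long intervals, they apply two resets, recentering and redistribution, after each step. In their experiments the method performs very well under full observation and sometimes breaks down under partial observation. They leave the theory of repeated resets open, and we know of no subsequent analysis.

Their failure counts have a curious feature. With $\sigma=0.8$ and the first coordinate observed, there are $1$, $9$ and $29$ failures in $100$ runs for $\epsilon=1$, $0.5$ and $0.2$, respectively \cite[Table 2]{KT}. A method designed for small system noise thus fails more often as that noise decreases. This suggests the following question. \emph{Does the second-order reset filter need a minimum amount of system noise just to be as accurate as the first-order filter, and if so, how much?}

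In this paper, we answer the question for $\epsilon=\rho\sigma$ with $\rho$ fixed and $\sigma\to0$. After the resets, the only remaining second-order variable is a tensor $K$ with three indices. Two indices are transported by the stable error dynamics of the Kalman filter. The third is transported by the unstable tangent dynamics of the signal. At the origin, these effects combine to give the growth rate
\[
 \Lambda=\lambda-2\mu ,
\]
where $\lambda$ is the unstable eigenvalue and $\mu$ is the rate at which the filter forgets an error in the third coordinate. We show that, under full observation, the sign of this local quantity determines the threshold for the whole attractor.

The lower bounds exclude finitely many values of $\rho$ and require the initial mean to lie in the basin of the attractor. They use the geometric description of the attractor that follows from Tucker's theorem \cite{Tucker,AMV}. With these restrictions, our contributions are the following.
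\begin{enumerate}
\item We identify the stochastic differential equation that the reset algorithm approximates.
\item Under full observation, we find the exact noise ratio at which its worst error over polynomial horizons changes from at most $\sigma^{2-o(1)}$ to at least $\sigma^{1+o(1)}$. Below this ratio, the second-order filter is less accurate than the first-order filter by a factor of at least $\sigma^{-1+o(1)}$.
\item For full, $xz$-, $x$- and $y$-observations, we show that $|K|$ reaches $\sigma^{-1+o(1)}$ when $\Lambda>0$, and that one further reset prevents this.
\end{enumerate}

Section~2 derives the filter and states the theorem. Section~3 contains general long-time estimates, and Section~4 combines them with the Lorenz--63 dynamics. Section~5 discusses what remains open. An algebraic computation is given in the appendix.

\section{The reset filter and the main result}

\subsection{The model}
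Let $b=8/3$ and
\[
 a(x)=\bigl(10(x_2-x_1),\;x_1(28-x_3)-x_2,\;x_1x_2-bx_3\bigr)^\top .
\]
Write $A(x)=\partial a(x)$ and $S=\partial^2a$, so that
$S[u\otimes v]=(0,\,-u_1v_3-u_3v_1,\,u_1v_2+u_2v_1)^\top$.
Fix $\rho>0$, $x_0\in\mathbb R^3$ and a positive definite matrix $P_0$. We consider
\begin{equation}
 dX_t=a(X_t)\,dt+\rho\sigma\,dV_t,\qquad
 dY_t=HX_t\,dt+\sigma\,dW_t,\qquad Y_0=0,
\end{equation}
where $X_0\sim\mathcal N(x_0,\sigma^2P_0)$ and the Wiener processes $V,W$ are independent. Let $\{\mathcal F_t\}$ be the filtration of $(X_0,V,W)$, let $\{\mathcal Y_t\}$ be that of $Y$, and put $M_t=\E[X_t\mid\mathcal Y_t]$.

Throughout, $H$ is one of the coordinate projections $H_{\rm full}=I_3$, $H_{xz}$, $H_x$, $H_y$ of \cite{KT}. Thus $H^\top H=\diag(G,g)$, where $G$ is $I_2$, $\diag(1,0)$ or $\diag(0,1)$, and $g\in\{0,1\}$.

A tensor $K=(K_{\ell ij})$, symmetric in $i,j$, is regarded as a linear map $\mathbb R^3\otimes\mathbb R^3\to\mathbb R^3$. The matrix $K[u]$ is defined by $K[u]v=K[u\otimes v]$. Set
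\begin{align*}
 F(x,P)&=A(x)-PH^\top H,\\
 R(x,P)&=A(x)P+PA(x)^\top+\rho^2I-PH^\top HP,\\
 \cL(x,P)K&=A(x)K+K\{F(x,P)^\top\otimes I+I\otimes F(x,P)^\top\}.
\end{align*}

\subsection{Continuous-time limit of the reset algorithm}
Our $P$ and $K$ are the corresponding variables of \cite{KT} multiplied by $\rho^2$ and $\rho^4/2$, respectively. Their other coefficients $m^{(1)},m^{(2)},Q$ vanish after each reset. Put $\Delta\nu=\Delta Y-Hx\,\Delta t$. One Euler step of the system in \cite[Section 3]{KT}, followed by the two resets of \cite[Section 4.3]{KT}, is then
\begin{equation}\label{eq:scheme}
\begin{aligned}
 x^+&=x+\{a(x)+\tfrac{\sigma^2}2S[P]\}\Delta t+PH^\top\Delta\nu,\\
 P'&=P+R(x,P)\Delta t,\qquad
 K'=K+\{\cL(x,P)K+S(P\otimes P)\}\Delta t,\\
 L&=I+K[H^\top\Delta\nu](P')^{-1},\qquad
 P^+=LP'L^\top,\qquad K^+=K'(L^\top\otimes L^\top).
\end{aligned}
\end{equation}
Let $K^j=K[H^\top e_j]$, $L^j=K^jP^{-1}$ and $d\nu=dY-Hx\,dt$. We call the solution of the following system, started at $(x_0,P_0,0)$, the \emph{second-order reset filter}:
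\begin{equation}\label{eq:filter}
\boxed{\begin{aligned}
 dx&=\{a(x)+\tfrac{\sigma^2}2S[P]\}\,dt+PH^\top d\nu,\\
 dP&=\Bigl\{R(x,P)+\sigma^2\sum_jL^jPL^{j\top}\Bigr\}dt+\sum_j(K^j+K^{j\top})\,d\nu_j,\\
 dK&=\Bigl\{\cL(x,P)K+S(P\otimes P)+\sigma^2\sum_jK(L^{j\top}\otimes L^{j\top})\Bigr\}dt\\
   &\qquad+\sum_jK(L^{j\top}\otimes I+I\otimes L^{j\top})\,d\nu_j .
\end{aligned}}
\end{equation}
The coefficients are smooth on the set where $P$ is positive definite. Hence there is a unique solution up to the time $\zeta$ at which it has left every compact subset of this set.

\begin{proposition}
Fix $\sigma$ and $T$, and let $\zeta'$ be the exit time of \eqref{eq:filter} from a compact subset of its state space. As $\Delta t\to0$, the piecewise constant interpolation of \eqref{eq:scheme} converges to \eqref{eq:filter} in probability, uniformly on $[0,T\wedge\zeta']$.
\end{proposition}
\begin{proof}
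Use $L=I+\sum_jL^j\Delta\nu_j+O(\Delta t|\Delta\nu|)$ in \eqref{eq:scheme}. On compact sets, the result is the Euler step of \eqref{eq:filter} with two changes. The two sums preceded by $\sigma^2$ are replaced by
\[
 \sum_{i,j}L^iPL^{j\top}\Delta Y_i\Delta Y_j
 \quad\text{and}\quad
 \sum_{i,j}K(L^{i\top}\otimes L^{j\top})\Delta Y_i\Delta Y_j ,
\]
and there is a remainder $O(\Delta t^2+\Delta t|\Delta Y|)$. The sum of the remainders tends to zero. The partial sums of $\Delta Y_i\Delta Y_j$ converge uniformly in probability to $\sigma^2\delta_{ij}t$, and their variations are bounded in probability. After cutting off the coefficients outside a larger compact set, the stability theorem for stochastic differential equations under convergence of their drivers \cite[Section 5]{KP} gives the claim.
\end{proof}

The first-order method with recentering has as its limit the extended Kalman--Bucy filter
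\begin{equation}\label{eq:ekf}
 d\bar x=a(\bar x)\,dt+\bar PH^\top(dY-H\bar x\,dt),\qquad
 \dot{\bar P}=R(\bar x,\bar P),\qquad(\bar x_0,\bar P_0)=(x_0,P_0).
\end{equation}

\subsection{The threshold}
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(\sigma^k)$ for every $k$; such a quantity is written $O(\sigma^\infty)$. We write $\xi\prec\alpha$ if, for every $\delta>0$, we have $|\xi|\le\sigma^{-\delta}\alpha$ w.o.p. Define
\[
 \lambda=\frac{\sqrt{1201}-11}2,\qquad \mu=\sqrt{b^2+g\rho^2},\qquad
 \Lambda=\lambda-2\mu,\qquad \rho_c=\sqrt{\frac{\lambda^2}4-b^2}\approx5.2785 .
\]
For $H_{\rm full}$ and $H_{xz}$, we have $\Lambda>0$ exactly when $\rho<\rho_c$. For $H_x$ and $H_y$, we have $\Lambda\approx6.49$ for every $\rho$. Finally, for $0<\kappa<1$, let
\[
 \tau_\kappa=\zeta\wedge\inf\{t:\sigma|K_t|\ge\sigma^\kappa\}.
\]

\begin{theorem}\label{thm:main}
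Let $\sigma\to0$ with $\rho,x_0,P_0$ and $H$ fixed.
\begin{enumerate}
\item[(i)] For every $N$, $\sup_{t\le\sigma^{-N}}|\bar x_t-M_t|\prec\sigma^2$.
\item[(ii)] If $H=I_3$ and $\rho>\rho_c$, then for every $N$ we have $\zeta>\sigma^{-N}$ w.o.p., and
\begin{equation}\label{eq:good}
 \sup_{t\le\sigma^{-N}}|K_t|\prec1,\qquad
 \sup_{t\le\sigma^{-N}}|x_t-M_t|\prec\sigma^2 .
\end{equation}
\item[(iii)] There is a finite set $\mathcal E_H$ with the following property. Suppose that $\Lambda>0$, $\rho\notin\mathcal E_H$, and $x_0$ is in the basin of the Lorenz attractor. Then there is $N$ such that, for every $\kappa\in(0,1)$,
\begin{equation}\label{eq:break}
 \Prob\bigl(\tau_\kappa<\zeta,\ \tau_\kappa\le\sigma^{-N}\bigr)\to1 .
\end{equation}
If in addition $H=I_3$, then for every $\kappa\in(0,1)$,
\begin{equation}\label{eq:bad}
 \Prob\Bigl(\sup_{t<\zeta\wedge\sigma^{-N}}|x_t-M_t|\ge\sigma^{1+\kappa}\Bigr)\to1 .
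\end{equation}
\item[(iv)] If the term $A(x)K$ in $\cL$ is replaced by $F(x,P)K$, then the conclusion of (ii) holds for all four $H$ and all $\rho>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the local expansion of the state used in \cite{KT}, the first-order term has size $\sigma$ and the second-order term has size $\sigma^2|K|$. Thus \eqref{eq:break} says that the two orders cease to be separated by any power of $\sigma$. There is no conflict with the expansion theorem quoted in \cite{KT}, which concerns fixed $\sigma$ and a fixed horizon.
\end{remark}

\begin{remark}
The change in (iv) is obtained by adding the reset $K\leftarrow(I-PH^\top H\,\Delta t)K$ to \eqref{eq:scheme}. It damps all three indices of $K$. The same damping is present in the third-cumulant equation of \cite{K2}, where the expansion is taken around a deterministic trajectory without resets.
\end{remark}

\section{General estimates over polynomial horizons}

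We fix $N$ and consider times in $[0,\sigma^{-N}]$. The constants $c,C>0$ do not depend on $\sigma$. For a process, $\prec$ refers to its supremum over the interval under discussion, and on the event under discussion. We write $dO_\prec(\alpha)$ for an It\^o differential whose drift and diffusion coefficients are $\prec\alpha$.

The function $\mathcal V(x)=x_1^2+x_2^2+(x_3-38)^2$ satisfies $a\cdot\nabla\mathcal V\le C-2\mathcal V$. Consequently, all moments of $X_t$ are bounded uniformly in $t$ and $\sigma\le1$. Moreover, the increments of $\sigma V$ over intervals of bounded length are $\prec\sigma$. By Gronwall's inequality, $X$ follows the deterministic flow on each such interval with error $\prec\sigma$. We can therefore fix a forward invariant ball $\cB=\{\mathcal V\le C\}$ such that, w.o.p., $X$ stays in $\cB$ at distance at least $1$ from its boundary.

\subsection{Linear estimates}
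The first lemma is the classical stability argument for Riccati equations. The structure of Lorenz--63 used in it is familiar from synchronization; see, for example, \cite{HOT}.

\begin{lemma}\label{lem:riccati}
Let $y$ be a continuous path in $\cB$ and let $\dot P=R(y,P)$, with $P(0)$ in a bounded set of positive semidefinite matrices. The following hold with constants independent of $y$.
\begin{enumerate}
\item[(a)] $P(t)\le CI$ for $t\ge0$, and $P(t)\ge cI$ for $t\ge1$. The latter holds for $t\ge0$ if $P(0)^{-1}$ is also bounded.
\item[(b)] The transition matrix of $F(y,P)$ from $s$ to $t\ge s$ has norm at most $Ce^{-c(t-s)}$.
\item[(c)] Two solutions along the same path differ by at most $Ce^{-ct}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\Omega=\diag(\omega,1,1)$,
\[
 v^\top\Omega A(y)v=-10\omega v_1^2-v_2^2-bv_3^2+(10\omega+28-y_3)v_1v_2+y_2v_1v_3 .
\]
For large $\omega$, this form is uniformly negative definite on $\{v_1=0\}$ and on $\{v_2=0\}$, hence on $\ker H$. Thus $A_k=A-kH^\top H$ satisfies $\Omega A_k+A_k^\top\Omega\le-cI$ for large $k$. Since
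$R\le A_kP+PA_k^\top+\rho^2I+k^2H^\top H$,
we get $\frac d{dt}\tr(\Omega P)\le C-c\tr(\Omega P)$.

For $t>0$ the matrix $P$ is invertible, and $j=\tr P^{-1}$ satisfies $j'\le C+Cj-\rho^2j^2/3$. This proves (a). If $\dot v=Fv$, then
\begin{equation}\label{eq:lyap}
 \frac d{dt}\,v^\top P^{-1}v=-|Hv|^2-\rho^2|P^{-1}v|^2,
\end{equation}
which proves (b). Part (c) follows from
$(P_1-P_2)'=F(y,P_1)(P_1-P_2)+(P_1-P_2)F(y,P_2)^\top$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $d\xi=(\cM_t\xi+\phi)\,dt+\psi\,d(V,W)$ with progressive coefficients. Let $\alpha=\alpha(\sigma)>0$ be deterministic and $\delta>0$. W.o.p., the following hold simultaneously for all intervals $[s,t]$ on which $|\cM|\le C$ and $|\phi|+|\psi|\le\alpha$.
\begin{enumerate}
\item[(a)] If the transition matrix of $\cM$ from $r$ to $t$ has norm at most $Ce^{-c(t-r)}$ for $r\in[s,t]$, then
$|\xi_t|\le Ce^{-c(t-s)}|\xi_s|+\sigma^{-\delta}\alpha$.
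\item[(b)] If $\cM$ is a fixed matrix with no eigenvalue on the imaginary axis, then
$|\xi_r|\le Ce^{-c(r-s)}|\xi_s|+Ce^{-c(t-r)}|\xi_t|+\sigma^{-\delta}\alpha$ for $r\in[s,t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $dO=-O\,dt+\psi1_{\{|\psi|\le\alpha\}}\,d(V,W)$ with $O_0=0$. By the Burkholder--Davis--Gundy inequality, the supremum of $|O|$ over any unit interval has $L^p$ norm at most $C_p\alpha$. A union bound gives $O\prec\alpha$. On an interval as in the statement,
\[
 (\xi-O)'=\cM(\xi-O)+\phi+(\cM+I)O .
\]
Both claims follow pathwise by variation of constants. In (b), we integrate backward from $t$ on the unstable subspace.
\end{proof}

\subsection{The first-order filter}
Estimates of the type (i) are due to Picard \cite{Picard}. We give a proof because we need a supremum over polynomial horizons for a quadratic drift.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $y$ be the point of $\cB$ nearest to $\bar x$. In \eqref{eq:ekf}, replace $a(\bar x)$ by $a(y)+A(y)(\bar x-y)$ and $R(\bar x,\bar P)$ by $R(y,\bar P)$. The modified filter exists globally, and Lemma~\ref{lem:riccati} applies to it. Put
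\[
 z=(X-\bar x)/\sigma,\qquad dn=(dY-H\bar x\,dt)/\sigma=Hz\,dt+dW,\qquad \bar F=F(y,\bar P).
\]
The pair $(\bar x,\bar P)$ solves an equation driven by $n$, so $n$ and $Y$ generate the same filtration. We have
\begin{equation}\label{eq:z}
 dz=(\bar Fz+r)\,dt+\rho\,dV-\bar PH^\top dW,\qquad r=\frac1{2\sigma}S[(X-y)^{\otimes2}] .
\end{equation}
W.o.p., until $|z|$ reaches $\sigma^{-1/3}$ we have $y=\bar x$ and $|r|\le C\sigma|z|^2\le1$. Lemma~\ref{lem:linear}(a) shows that this level is not reached and that
\begin{equation}\label{eq:track}
 z\prec1,\qquad r\prec\sigma .
\end{equation}
In particular, the modification is inactive w.o.p. Subtracting $O$ as in the proof of that lemma also gives $\|z_t\|_{L^p}\le C_p/\sigma$.

Now fix $t$ and a small $\delta>0$, and set $s=(t-\log^2\sigma)_+$. Let $\hat r=r1_{\{|r|\le\sigma^{1-\delta}\}}1_{[s,t]}$ and
\[
 Z=\exp\Bigl(-\rho^{-1}\int\hat r\cdot dV-\tfrac12\rho^{-2}\int|\hat r|^2\Bigr).
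\]
The density $Z$ has bounded moments, and $|Z-1|\le\sigma^{1-2\delta}$ w.o.p. Under $\tilde\Prob=Z\Prob$, the processes $\tilde V=V+\rho^{-1}\int\hat r$ and $W$ are independent Wiener processes.

Let $(\tilde x,\tilde P,\tilde z,\tilde n)$ agree with $(\bar x,\bar P,z,n)$ up to time $s$. After $s$, let it solve the same closed system, with $r=0$ in \eqref{eq:z} and with $\tilde V$ in place of $V$. By \eqref{eq:track} and pathwise uniqueness, the two systems agree on $[0,t]$ w.o.p.

The new system is linear in $\tilde z$, and its coefficients are bounded nonanticipating functionals of $\tilde n$. Its filter is therefore given by the Kalman--Bucy equations \cite[Theorem 12.7]{LS}. If $s>0$, the conditional mean $\hat z$ of $\tilde z$ under $\tilde\Prob$, given $\mathcal F_s$ and the past of $\tilde n$, satisfies
\[
 d\hat z=F(\tilde y,P^\circ)\hat z\,dt+(P^\circ-\tilde P)H^\top d\tilde n,\qquad
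 \dot P^\circ=R(\tilde y,P^\circ),\quad P^\circ_s=0,\quad\hat z_s=z_s .
\]
By Lemma~\ref{lem:riccati}(b),(c), for small $c'>0$ the process $e^{c'(\cdot-s)}\hat z$ solves an exponentially stable equation with forcing bounded by $C(1+|\tilde z|)$ and with bounded diffusion coefficient. Subtracting $O$ once more gives
$\tilde\E|\hat z_t|\le C\sigma^{-1}e^{-c'\log^2\sigma}=O(\sigma^\infty)$.
If $s=0$, we condition on $\tilde n$ alone. Then $P^\circ=\tilde P$ and $\hat z=0$, since $z_0\sim\mathcal N(0,P_0)$.

Let $m=\E[z_t\mid\mathcal Y_t]=(M_t-\bar x_t)/\sigma$ and $\mathcal A=\{|m|>2\sigma^{1-3\delta}\}$. Write $1_{\mathcal A}m/|m|=\varphi(n)$, where $\varphi$ is a functional on paths with $|\varphi|\le1$. Then
\begin{align*}
 2\sigma^{1-3\delta}\Prob(\mathcal A)
 &\le\E[(1-Z)\varphi(n)\cdot z_t]+\tilde\E[\varphi(n)\cdot z_t]\\
 &\le\sigma^{1-3\delta}\Prob(\mathcal A)+\tilde\E[\varphi(\tilde n)\cdot\hat z_t]+O(\sigma^\infty).
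\end{align*}
Hence $\Prob(\mathcal A)=O(\sigma^\infty)$, uniformly in $t$.

By the Kushner--Stratonovich equation, $M$ is an It\^o process whose coefficients have $L^p$ norms at most $C_p\sigma^{-C}$. The same is true of $\bar x$. A union bound over a grid of mesh $\sigma^k$, with $k$ large, now gives the supremum estimate.
\end{proof}

\subsection{Comparison of the two filters}
Set $u=(x-\bar x)/\sigma$ and $\Xi=P-\bar P$. Then $d\nu=\sigma(dn-Hu\,dt)$, and subtraction gives
\begin{align}
 du&=\{\bar Fu+\tfrac\sigma2S[u^{\otimes2}+P]-\Xi H^\top Hu\}\,dt+\Xi H^\top dn,\label{eq:u}\\
 d\Xi&=\Bigl\{\bar F\Xi+\Xi\bar F^\top-\Xi H^\top H\Xi+\sigma(S[u]P+PS[u]^\top)
        +\sigma^2\sum_jL^jPL^{j\top}\Bigr\}dt\notag\\
     &\qquad+\sigma\sum_j(K^j+K^{j\top})(dn-Hu\,dt)_j .\label{eq:Xi}
\end{align}

\begin{lemma}\label{lem:compare}
For $0<\kappa<1$, we have $|u|+|\Xi|\prec\sigma^\kappa$ up to time $\tau_\kappa\wedge\sigma^{-N}$. W.o.p., this time is smaller than $\zeta$.
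\end{lemma}
\begin{proof}
Stop also when $|u|+|\Xi|$ reaches $\sigma^{2\kappa/3}$. Before stopping, $P$ and $P^{-1}$ are bounded. By \eqref{eq:track}, equation \eqref{eq:Xi} reads
$d\Xi=(\bar F\Xi+\Xi\bar F^\top)\,dt+dO_\prec(\sigma^\kappa)$.
Lemma~\ref{lem:linear}(a) gives $\Xi\prec\sigma^\kappa$. Applied to \eqref{eq:u}, it then gives $u\prec\sigma^\kappa$. W.o.p., the additional stopping therefore does not occur, and $(x,P,K)$ remains in a compact subset of the state space.
\end{proof}

This proof does not use the equation for $K$, so it also covers the filter in (iv).

\section{Application to the Lorenz--63 dynamics}

\subsection{Linearization at the origin}\label{sec:origin}
We have $A(0)=\diag(B,-b)$, where $B=\left(\begin{smallmatrix}-10&10\\28&-1\end{smallmatrix}\right)$ has eigenvalues $\lambda$ and $-\lambda-11$. By Lemma~\ref{lem:riccati}, the Riccati flow at $x=0$ converges to a positive definite equilibrium. It has the form $P_*=\diag(\Pi,p)$, where
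\begin{equation}\label{eq:are}
 B\Pi+\Pi B^\top+\rho^2I-\Pi G\Pi=0,\qquad p=\frac{\rho^2}{\mu+b}.
\end{equation}
Thus $F_*=F(0,P_*)=\diag(\Gamma,-\mu)$ with $\Gamma=B-\Pi G$. Put $\cL_*=\cL(0,P_*)$.

\begin{lemma}\label{lem:spectrum}
The eigenvalues of $\Gamma$ have real part less than $-10$. If $\Lambda>0$, then $\Lambda$ is a simple eigenvalue of $\cL_*$, and all its other eigenvalues have negative real part.
\end{lemma}
\begin{proof}
The eigenvalues $s$ of $\Gamma$ are the stable eigenvalues of the Hamiltonian matrix $\left(\begin{smallmatrix}B&\rho^2I\\G&-B^\top\end{smallmatrix}\right)$. In the variable $y=s^2$, its characteristic polynomial is
\[
 y^2-661y+72900+\rho^2q(y),\qquad
 q(y)=\begin{cases}985+\rho^2-2y,&G=I_2,\\101-y,&G=\diag(1,0),\\884-y,&G=\diag(0,1).\end{cases}
\]
This quadratic is positive for $y\le100$, and its roots have sum at least $661$. Both roots therefore have real part greater than $100$, and $(\operatorname{Re}s)^2\ge\operatorname{Re}s^2>100$.

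The eigenvalues of $\cL_*$ are the sums of one eigenvalue of $A(0)$ and an unordered pair of eigenvalues of $F_*$. Since $\lambda-b-10<0$, every such sum other than $\lambda-2\mu$ has negative real part.
\end{proof}

Suppose that $\Lambda>0$, and let $K_*=-\cL_*^{-1}S(P_*\otimes P_*)$. Omit the $\sigma^2$ terms of \eqref{eq:filter} and linearize at $(0,P_*,K_*)$ with $dY=0$. In the variable $\xi=(x,P-P_*,K-K_*)$, the result has the form
\begin{equation}\label{eq:lin}
 d\xi=\cM_0\xi\,dt+\cG\,d\nu=\cM\xi\,dt+\cG\,dY,\qquad \cM\xi=\cM_0\xi-\cG Hx .
\end{equation}
Both $\cM_0$ and $\cM$ are block triangular. Their first diagonal blocks are $A(0)$ and $F_*$, respectively. The other two are $\Xi\mapsto F_*\Xi+\Xi F_*^\top$ and $\cL_*$. Since $0<\Lambda<\lambda$, the eigenvalue $\Lambda$ is simple for both matrices. The next lemma, proved in Appendix~\ref{app}, shows that the observation noise excites this mode.

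\begin{lemma}\label{lem:excite}
There is a finite set $\mathcal E_H$ such that, if $\Lambda>0$ and $\rho\notin\mathcal E_H$, the left eigenvector $\ell$ of $\cM$ for $\Lambda$ satisfies $\ell\cG\ne0$.
\end{lemma}

\subsection{Accuracy above the threshold}
We first show that no invariant measure other than the point mass at the origin can affect the threshold. The symmetrization below is a variant of Leonov's method \cite{Leonov}. The separate treatment of the origin, using the zero exponent of the other measures, also appears in \cite[Lemma 2.2]{AMV}.

\begin{lemma}\label{lem:exponent}
Every ergodic invariant probability measure of the Lorenz flow in $\cB$, other than $\delta_0$, has top Lyapunov exponent less than $9.8$.
\end{lemma}
\begin{proof}
Let $\chi_1\ge\chi_2\ge\chi_3$ be the exponents, whose sum is $-41/3$. Denote averages by $\langle\cdot\rangle$. The derivatives of $x_3$ and $x_2^2+x_3^2$ have average zero, so
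\[
 \langle x_2^2+bx_3^2\rangle=28\langle x_1x_2\rangle=28b\langle x_3\rangle .
\]
Hence $\langle x_2^2+x_3^2\rangle\le112\langle x_3\rangle$, that is, $\langle(56-x_3)^2+x_2^2\rangle\le56^2$.

Conjugate $A(x)$ by $\diag(\sqrt{2.8},1,1)$. Its symmetric part becomes
\[
 \begin{pmatrix}-10&\beta_1&\beta_2\\\beta_1&-1&0\\\beta_2&0&-b\end{pmatrix},\qquad
 (\beta_1,\beta_2)=\frac{(56-x_3,\;x_2)}{2\sqrt{2.8}} .
\]
Replacing $-1$ by $-b$ shows that its least eigenvalue is at least
$-\frac{19}3-\frac12\{(22/3)^2+4\beta_1^2+4\beta_2^2\}^{1/2}$.
By Jensen's inequality,
\[
 \chi_1+\chi_2=-\tfrac{41}3-\chi_3\le-\tfrac{22}3+\tfrac12\sqrt{(22/3)^2+1120}<9.8 .
\]
It remains to show that $\chi_1>0$ implies $\chi_2\ge0$. If the measure is not supported on an equilibrium, the flow direction has exponent zero by recurrence, and the implication follows from $\chi_3<0$. At the two nonzero equilibria, the characteristic polynomial is $s^3+\frac{41}3s^2+\frac{304}3s+1440$. It has no positive real root, so $\chi_1>0$ forces $\chi_2=\chi_1$.
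\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iv)]
Let $H=I_3$ and $\rho>\rho_c$. By Lemma~\ref{lem:riccati}, the semiflow $\dot y=a(y)$, $\dot P=R(y,P)$ has a compact forward invariant set $\mathcal C$, on which $P$ is positive definite, that contains the values of $(\bar x,\bar P)$ w.o.p. Let $\Phi_t$ and $\Psi_t$ be the transition matrices of $A$ and $F$ along this semiflow. The transition operator of $\cL$ is $K\mapsto\Phi_tK(\Psi_t^\top\otimes\Psi_t^\top)$.

We use the semi-uniform subadditive ergodic theorem \cite{Schreiber}. For a continuous subadditive family $f_t$ over a semiflow on a compact metric space, it states that
\[
 \lim_{t\to\infty}t^{-1}\max f_t=\sup_{m\text{ ergodic}}\ \lim_{t\to\infty}t^{-1}\int f_t\,dm .
\]
Take $f_t=\log(\|\Phi_t\|\,\|\Psi_t\|^2)$. If $m$ projects to $\delta_0$, it is the point mass at $(0,P_*)$. Its growth rate is then at most $\lambda-2\min(\mu,10)<0$ by Lemma~\ref{lem:spectrum}.

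For the other measures, note that the right side of \eqref{eq:lyap} is at most $-2\rho\,v^\top P^{-1}v$ when $H=I_3$. Thus $\|\Psi_t\|\le Ce^{-\rho t}$. By Lemma~\ref{lem:exponent}, their growth rates are at most $9.8-2\rho_c<0$. Consequently, $\|\Phi_T\|\,\|\Psi_T\|^2\le1/4$ on $\mathcal C$ for some $T$.

By \eqref{eq:track} and Gronwall's inequality, $(\bar x,\bar P)$ follows the semiflow with error $\prec\sigma$ on every interval of length $T$. W.o.p., the transition operator of $\cL(\bar x,\bar P)$ therefore has norm at most $1/2$ on every such interval, and so decays exponentially. For the filter in (iv), the same decay follows directly from Lemma~\ref{lem:riccati}(b), for every $H$ and $\rho$.

In both cases, up to time $\tau_{2/3}$ we have $|K|\le\sigma^{-1/3}$ and $|x-\bar x|+|\Xi|\prec\sigma^{2/3}$. Hence
\[
 dK=\cL(\bar x,\bar P)K\,dt+dO_\prec(1),
\]
and Lemma~\ref{lem:linear}(a) gives $K\prec1$. It follows that $\tau_\kappa>\sigma^{-N}$ w.o.p., first for $\kappa=2/3$ and then for every $\kappa<1$. Lemma~\ref{lem:compare} yields $x-\bar x\prec\sigma^2$. Together with (i), this proves \eqref{eq:good}.
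\end{proof}

\subsection{Long visits to the origin}
We use the geometric description of the classical Lorenz attractor; see \cite{Tucker} and \cite[Section 2.1, Lemma 2.1 and Remark 2.3]{AMV}. The attractor has a compact trapping neighborhood $\mathcal U$ and a cross-section $\Sigma$. Before meeting $\Sigma$, an orbit in $\mathcal U$ spends only a bounded time outside a linearizing neighborhood of the origin. There is a $C^1$ projection $\pi:\Sigma\to[-1,1]$ along stable leaves, and the leaf $\pi^{-1}(0)$ lies in the local stable manifold of the origin. The return map induces a map $f$ on $[-1,1]\setminus\{0\}$ with
\begin{equation}\label{eq:geom}
 |f'(y)|\ge c|y|^{b/\lambda-1},\qquad |(f^n)'|\ge c_0\vartheta^n
 \quad(\vartheta>1,\ 0<c_0\le1).
\end{equation}
The return time above $y$ is at most $C(1+\log(1/|y|))$.

\begin{lemma}\label{lem:visit}
Let $x_0$ be in the basin of the attractor. For every $C_0$ there is $N$ such that, w.o.p., $[0,\sigma^{-N}]$ contains an interval of length $C_0\log(1/\sigma)$ on which $|X|\le8\sigma$.
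\end{lemma}
\begin{proof}
We first join any point of $\mathcal U$ to the origin, in time $C\log(1/\sigma)$, by a path that follows the flow except for at most two jumps of size at most $\sigma$. Within such a time, the orbit either comes within $\sigma$ of the origin or meets $\Sigma$. In the first case one jump suffices. In the second, the $\sigma$-neighborhood of the crossing point projects onto a set containing a closed interval $J_0$ with $|J_0|\ge c\sigma$.

Fix a small $d>0$. As long as $|J_n|<d$, let $y_n$ be an endpoint of $J_n$ of largest modulus, and put
\[
 J_n'=\{y\in J_n:y/y_n\ge1/2\},\qquad J_{n+1}=f(J_n').
\]
Since $|J_n'|=\min(|J_n|,|y_n|/2)\ge|J_n|/4$, we have
\begin{equation}\label{eq:growth}
 |J_{n+1}|\ge c|y_n|^{b/\lambda-1}|J_n| .
\end{equation}
If $J_n'\ne J_n$, then $|y_n|<2d$. For small $d$, such a step multiplies the length by at least $\vartheta/c_0$. Applying \eqref{eq:geom} between these steps gives $|J_n|\ge c_0\vartheta^n|J_0|$. The construction thus ends after $n\le C\log(1/\sigma)$ steps. Multiplying the inequalities \eqref{eq:growth} gives
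$\sum_{j<n}\log(1/|y_j|)\le C\log(1/\sigma)$,
so the corresponding flow time is also $O(\log(1/\sigma))$.

The preimages of $0$ are dense, since an interval avoiding them would expand forever. Some fixed finite set of them therefore meets every interval of length $d$, and in particular $J_n$. We jump to a point whose orbit passes through $J_0',\dots,J_{n-1}'$ and then through this finite set. After a further time $O(\log(1/\sigma))$, the orbit is within $\sigma$ of the origin, and a second jump completes the path.

Call the path $\gamma$ and continue it by $0$. The process $(X-\gamma)/\sigma$ has noise $\rho\,dV$ and at most two deterministic jumps of size at most $1$. Its drift is bounded while its norm is at most $8$. Suppose it starts a unit time interval in the unit ball. By Girsanov's theorem, with probability at least $c$ it ends the interval in that ball without its norm exceeding $8$.

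Thus, from any point of $\mathcal U$, the required visit occurs within time $O(\log(1/\sigma))$ with probability at least $\sigma^{N_0}$, for some $N_0$. The attractor is asymptotically stable, and $X$ follows the flow with error $\prec\sigma$ on bounded intervals. Hence, w.o.p., $X$ stays in $\mathcal U$ from a fixed time until $\sigma^{-N_0-1}$. The Markov property gives the claim with $N=N_0+1$.
\end{proof}

\subsection{Growth of the tensor below the threshold}
If $K$ stays below $\sigma^{\kappa-1}$ throughout a long visit, hyperbolicity forces the filter to be very close to $(0,P_*,K_*)$ in the middle of the visit. We show that the observation noise makes this unlikely.

\begin{proof}[Proof of \eqref{eq:break}]
The constant $C_0$ will be chosen independently of $\kappa$. Take $N$ from Lemma~\ref{lem:visit}, and let $I=[t_0,t_0+C_0\log(1/\sigma)]$ be the first visit. The time $t_0$ is a function of $X$ alone. By Lemma~\ref{lem:compare}, it suffices to show that
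\[
 \mathcal A=\{I\subset[0,\sigma^{-N}],\ \tau_\kappa>\max I\}
\]
has probability tending to zero. We work on $\mathcal A$. By \eqref{eq:track} and Lemma~\ref{lem:compare}, on $I$ we have $|x|+|\bar x|\prec\sigma$ and $d\nu=dO_\prec(\sigma)$.

\emph{Approach to the equilibrium.}
For $0<\gamma\le4/5$, consider the bound
\begin{equation}\label{eq:boot}
 |P-P_*|+\sigma|K|\le\sigma^\gamma .
\end{equation}
We have $(\bar P-P_*)'=\bar F(\bar P-P_*)+(\bar P-P_*)F_*^\top+O(|\bar x|)$ and $\Xi\prec\sigma^\kappa$. Therefore \eqref{eq:boot} holds w.o.p. with $\gamma=\kappa/2$, once an initial piece of length $C\gamma\log(1/\sigma)$ is removed from $I$.

On any subinterval where \eqref{eq:boot} holds, \eqref{eq:filter} gives
\begin{align*}
 d\{\sigma(K-K_*)\}&=\cL_*\,\sigma(K-K_*)\,dt+dO_\prec(\sigma^{2\gamma}),\\
 d(P-P_*)&=\{F_*(P-P_*)+(P-P_*)F_*^\top\}\,dt+dO_\prec(\sigma^{2\gamma}+\sigma+\sigma|K|).
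\end{align*}
Apply Lemma~\ref{lem:linear}(b) to the first equation and then to the second. After removing a length $C\gamma\log(1/\sigma)$ from each end, we obtain
\begin{equation}\label{eq:improve}
 \sigma|K-K_*|\prec\sigma^{2\gamma},\qquad|P-P_*|\prec\sigma^{2\gamma}+\sigma .
\end{equation}
Here $C$ does not depend on $\gamma$, $\kappa$ or $N$. Thus \eqref{eq:boot} holds w.o.p. on the smaller interval with $\gamma$ replaced by $\min(3\gamma/2,4/5)$.

After finitely many repetitions we reach $\gamma=4/5$, and we use \eqref{eq:improve} once more. The exponents used have a sum bounded independently of $\kappa$, because they increase geometrically. So there is $C_1$, independent of $\kappa$ and $C_0$, such that
\begin{equation}\label{eq:close}
 \xi=(x,P-P_*,K-K_*)\prec\sigma^{3/5}
\end{equation}
at all points of $I$ at distance at least $C_1\log(1/\sigma)$ from its ends. We choose $C_0=2C_1+1/\Lambda$. Then \eqref{eq:close} holds on $[t_1,t_2]$, where
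\[
 t_1=t_0+C_1\log(1/\sigma),\qquad t_2=t_1+\Lambda^{-1}\log(1/\sigma).
\]

\emph{The unstable coordinate.}
Let $h=\ell\xi$, with $\ell$ as in Lemma~\ref{lem:excite}. By \eqref{eq:lin}, \eqref{eq:close} and Taylor's formula, on $[t_1,t_2]$,
\[
 dh=\Lambda h\,dt+\ell\cG(HX\,dt+\sigma\,dW)+dO_\prec(\sigma^{6/5}).
\]
Multiply by $e^{-\Lambda(t-t_1)}$ and integrate. The terminal term is $\sigma h_{t_2}\prec\sigma^{8/5}$. The integrated remainder is $\prec\sigma^{6/5}$; for its martingale part, integrate by parts against the process $O$ in the proof of Lemma~\ref{lem:linear}. Hence, on $\mathcal A$ and outside an event of probability $O(\sigma^\infty)$,
\begin{equation}\label{eq:smallball}
 \Bigl|h_{t_1}+\int_{t_1}^{t_2}e^{-\Lambda(t-t_1)}\ell\cG HX\,dt
 +\sigma\int_{t_1}^{t_2}e^{-\Lambda(t-t_1)}\ell\cG\,dW\Bigr|\le\sigma^{11/10}.
\end{equation}

We now bound the probability of \eqref{eq:smallball} without conditioning on $\mathcal A$, setting $h_{t_1}=0$ if $\zeta\le t_1$. Condition on the entire path of $X$ and on $W$ up to $t_1$. The first two terms are then fixed. Since $W$ is independent of $X$ and $\ell\cG\ne0$, the third is Gaussian with standard deviation at least $c\sigma$. Therefore $\Prob(\mathcal A)=O(\sigma^{1/10})$.
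\end{proof}

\subsection{Loss of accuracy under full observation}
It remains to pass from the tensor to the estimate. We use an elementary version of the idea behind Norris's lemma \cite{Norris}: a small It\^o process has a small diffusion coefficient.

\begin{proof}[Proof of \eqref{eq:bad}]
Let $H=I_3$ and $\tau=\tau_\kappa$. We work on $\{\tau\le\sigma^{-N}\}$ and use the estimates of Section~3 with horizon $\sigma^{-N-1}$. Up to time $\tau_{3\kappa/4}$, the operator $\cL(x,P)$ is bounded w.o.p., and
\[
 d(\sigma K)=\cL(x,P)\,\sigma K\,dt+dO_\prec(\sigma+\sigma^{3\kappa/2}).
\]
Since $\sigma|K_\tau|=\sigma^\kappa$, Gronwall's inequality in both time directions gives, w.o.p.,
\begin{equation}\label{eq:level}
 c\sigma^\kappa\le\sigma|K_t|\le C\sigma^\kappa\qquad(\tau\le t\le\tau+1).
\end{equation}
Lemma~\ref{lem:compare}, applied with each $\kappa'<\kappa$, shows that $|u|+|\Xi|\prec\sigma^\kappa$ on this interval.

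By \eqref{eq:u} and \eqref{eq:Xi}, the processes $\hat u=\sigma^{-\kappa}u$ and $\hat\Xi=\sigma^{-\kappa}\Xi$ have drift and diffusion coefficients $\prec1$. The diffusion coefficient of $\hat u$ is $\hat\Xi$. That of $\hat\Xi$ is
$\Theta=\bigl(\sigma^{1-\kappa}(K^j+K^{j\top})\bigr)_j$.
The linear map $K\mapsto(K^j+K^{j\top})_j$ is injective. Indeed, a tensor in its kernel is symmetric in its last two indices and antisymmetric in its first and last, so
\[
 K_{ijk}=-K_{kji}=-K_{kij}=K_{jik}=K_{jki}=-K_{ikj}=-K_{ijk}.
\]
Thus \eqref{eq:level} implies $|\Theta|\ge c$ on $[\tau,\tau+1]$.

Let $d\xi=\phi\,dt+\psi\,dW$ with $\phi,\psi\prec1$, and let $\|\cdot\|$ be the $L^2$ norm on $[\tau,\tau+1]$. With $\omega(t)=(t-\tau)(\tau+1-t)$, It\^o's formula gives
\[
 \int\omega|\psi|^2dt=-\int\omega'|\xi|^2dt-2\int\omega\,\xi\cdot\phi\,dt-2\int\omega\,\xi\cdot\psi\,dW .
\]
Fix $\beta>0$. On the event $\|\xi\|\le\sigma^\beta$, the right side is $\prec\sigma^\beta$ by the exponential martingale inequality. Treating the end intervals of length $\sigma^{\beta/2}$ separately, we get $\|\psi\|^2\prec\sigma^{\beta/2}$. Hence, w.o.p., $\|\xi\|\le\sigma^\beta$ implies $\|\psi\|\le\sigma^{\beta/5}$.

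Apply this first to $\hat u$ and then to $\hat\Xi$. W.o.p., $\sup|\hat u|\le\sigma^\kappa$ would imply $\|\Theta\|\le\sigma^{\kappa/25}$, which is impossible. By \eqref{eq:break}, with probability tending to one,
\[
 \sup_{\tau\le t\le\tau+1}|x_t-\bar x_t|>\sigma^{1+2\kappa}
 \quad\text{and}\quad\tau+1<\zeta\wedge\sigma^{-N-1}.
\]
Use this with $\kappa/3$ in place of $\kappa$, apply (i), and increase $N$ by one. This proves \eqref{eq:bad} and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Summary and discussion}
We have shown that the reset filter has an instability that survives the limits of small time step and small noise, even when every coordinate is observed. Under full observation, the threshold is $\epsilon/\sigma=\rho_c$, apart from finitely many possible exceptions below it. The origin alone determines this value. For the four observation matrices considered, the instability disappears once the observations damp all three indices of $K$.

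The experiments of \cite{KT} have $\rho\le1.25$, so $\Lambda>0$ in all of those that use these four matrices. Our theorem is asymptotic, however, and does not predict failure counts at $\sigma=0.8$ and $T=50$. It also says nothing about $H_z$, for which Lemma~\ref{lem:riccati} fails at the origin.

Several questions remain. We have not shown that $\mathcal E_H$ is empty, although \eqref{eq:D} gives an explicit test for any given ratio. Under partial observation we proved the growth of $K$, but not a lower bound for the error of the estimate. For the modified filter we proved stability, but not a higher order of accuracy than that of \eqref{eq:ekf}. Finally, our lower bound uses only rare visits to the origin. For small $\rho$, the slow forgetting along the flow direction (compare \cite{Bocquet}) suggests that $K$ may grow along typical orbits as well. If so, accuracy could be lost after a time of order $\log(1/\sigma)$.

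\appendix
\section{Excitation of the unstable mode}\label{app}
We prove Lemma~\ref{lem:excite}. If $\ell\cG=0$, then \eqref{eq:lin} shows that $\ell$ is also a left eigenvector of $\cM_0$ for its simple eigenvalue $\Lambda$. It therefore suffices to compute that eigenvector and to show that it does not annihilate $\cG$.

\paragraph{The linearized equations.}
Write $v=(x_1,x_2)^\top$, $E_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $E_2=\left(\begin{smallmatrix}0&0\\-1&0\end{smallmatrix}\right)$, so that
\[
 A(x)=\begin{pmatrix}B+x_3E_2&E_2v\\v^\top E_1&-b\end{pmatrix}.
\]
Up to symmetry, the only nonzero blocks of $K_*$ are $U_1=(K_{*,ij3})_{i,j\le2}$ and $U_2=(K_{*,3ij})_{i,j\le2}$. They solve
\begin{equation}\label{eq:U}
 (B-\mu)U_1+U_1\Gamma^\top+pE_2\Pi=0,\qquad
 (\Gamma-b)U_2+U_2\Gamma^\top+\Pi E_1\Pi=0 .
\end{equation}
Choose $l\ne0$ with $B^\top l=\lambda l$, and put
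\[
 k=\tfrac12\sum_{i\le2}l_iK_{i33},\qquad q=(P_{13},P_{23})^\top,\qquad
 w=U_1^\top l,\qquad f=pE_2^\top l .
\]
Let $d\eta$ consist of the first two components of $H^\top d\nu$. The corresponding rows of $d\xi=\cM_0\xi\,dt+\cG\,d\nu$ are
\begin{align*}
 dv&=Bv\,dt+\Pi\,d\eta,\\
 dq&=\{(\Gamma-\mu)q+(pE_2+\Pi E_1)v\}\,dt+(U_1+U_2)\,d\eta,\\
 dk&=\{\Lambda k+w^\top(E_1v-Gq)+f^\top q\}\,dt+w^\top\Pi^{-1}U_2\,d\eta .
\end{align*}
Let $\theta=\lambda-\mu>0$, and define vectors $\alpha,e,\beta$ by
\[
 (\theta-\Gamma^\top)\alpha=f-Gw,\qquad e=w+\Pi\alpha,\qquad
 (\Lambda-B^\top)\beta=E_1e+pE_2^\top\alpha .
\]
Substitution shows that $h=k+\alpha\cdot q+\beta\cdot v$ satisfies $dh=\Lambda h\,dt+D\cdot d\eta$, where
\begin{equation}\label{eq:D}
 D=D(\rho)=U_2\Pi^{-1}e+U_1^\top\alpha+\Pi\beta .
\end{equation}
We take $\mathcal E_H=\{\rho>0:\Lambda>0,\ GD(\rho)=0\}$.

The matrix $\Pi$ is semialgebraic in $\rho$, and it is real analytic by the implicit function theorem. The same holds for $D$ on the interval $\{\rho>0:\Lambda>0\}$. Its zero set after multiplication by $G$ is therefore finite unless $GD$ vanishes identically. We exclude this by letting $\rho\to0$.

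\paragraph{The limit $\rho\to0$.}
Let $r_2=(\lambda+10)/10$, $r=(1,r_2)^\top$ and $r^\perp=(r_2,-1)^\top$, so that $Br=\lambda r$. We claim that
\[
 \Pi\to\Pi_0=c_Grr^\top,\quad c_G=\frac{2\lambda}{r^\top Gr},\qquad
 J:=\rho^2\Pi^{-1}\to J_0=\frac{2(\lambda+11)}{1+r_2^2}\,r^\perp r^{\perp\top}.
\]
Indeed, $\Pi$ is the unique symmetric solution of \eqref{eq:are} with $B-\Pi G$ stable. Likewise, $J$ is the unique symmetric solution of $JB+B^\top J+J^2=\rho^2G$ with $-(B+J)$ stable; note that $B+J=-\Pi\Gamma^\top\Pi^{-1}$. The matrices $\Pi_0$ and $J_0$ solve these equations at $\rho=0$. The associated stable matrices both have eigenvalues $-\lambda$ and $-\lambda-11$, so the implicit function theorem gives the claim. We also have $\mu\to b$, $p/\rho^2\to1/(2b)$ and $\Gamma r\to-\lambda r$.

The first equation in \eqref{eq:U} gives $(\theta+\Gamma)w=-\Pi f$. Together with \eqref{eq:are} and the definition of $\alpha$, this yields
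\[
 (\theta+B)e=-\rho^2\alpha,\qquad(\theta-B^\top)\alpha+Ge=f .
\]
Put $\theta_0=\lambda-b$. Since $f/p=-l_2e_1\ne0$, we can normalize $l$ so that
\[
 \frac\alpha p\to\alpha_0=(\theta_0+1,\,10)^\top,\qquad
 \frac e{p\rho^2}\to-\hat e,\quad\hat e=(\theta_0+B)^{-1}\alpha_0 .
\]
By \eqref{eq:U}, the matrices $T_1=U_1^\top/p$ and $T_2=U_2\Pi^{-1}$ satisfy
\[
 (\Gamma-\mu)T_1+T_1B^\top+\Pi E_2^\top=0,\qquad
 (\Gamma-b)T_2-T_2(B+J)+\Pi E_1=0 .
\]
Both equations remain uniquely solvable at $\rho=0$. Hence
\[
 T_1\to\Pi_0E_2^\top(\lambda+b-B^\top)^{-1},\qquad
 T_2\to\Pi_0E_1(\lambda+b+B+J_0)^{-1}.
\]
Finally, $\Pi(\Lambda-B^\top)^{-1}\to-\Pi_0/(2b)$, and $r^\top E_2^\top=-e_2^\top$. Inserting these limits into \eqref{eq:D} gives $D/(p\rho^2)\to c_Gd_0\,r$, where
\[
 d_0=-r^\top E_1(\lambda+b+B+J_0)^{-1}\hat e
     -\frac{e_2^\top(\lambda+b-B^\top)^{-1}\alpha_0}{2b}
     +\frac{r^\top E_1\hat e}{2b}+\frac{10}{4b^2}.
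\]
This number does not depend on $H$. To the displayed precision, $r_2=2.1828$, $\alpha_0=(10.161,10)^\top$, $\hat e=(0.0595,1.0211)^\top$, and
\[
 \lambda+b+B+J_0=\begin{pmatrix}42.230&-7.288\\10.712&21.415\end{pmatrix},\qquad
 \lambda+b-B^\top=\begin{pmatrix}24.494&-28\\-10&15.494\end{pmatrix}.
\]
The four terms of $d_0$ are $-0.063$, $-0.653$, $0.216$ and $0.352$, each with error less than $10^{-3}$. Thus $d_0<-0.14$. Since $Gr\ne0$, we have $GD(\rho)\ne0$ for all small $\rho>0$, and $\mathcal E_H$ is finite. \qed

\end{document}
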